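\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{construction}{Construction of iterated random checkerboards}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
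\DeclareMathOperator{\supp}{supp}

\title{Observability on iterated random checkerboards on the torus:\\ the critical dimensions $d-1$ and $d-2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blacken at random the cells of a grid on $\T^d=\R^d/\Z^d$, $d\ge2$, subdivide the black cells, and repeat. If the process survives, it leaves a compact set of zero volume and dimension $s$, carrying a natural measure $\mu$. We determine for which $s$ the norm of a solution in $L^2((0,T)\times\T^d,\mathrm{d}t\,\mathrm{d}\mu)$ is equivalent to that of its initial data. For the Schr\"odinger equation this holds, almost surely on survival and for every $T$, if and only if $s>d-2$. For the wave equation it fails if $s\le d-1$. If $s>d-1$, then almost surely it holds in some time exactly when $\mu$ satisfies the geometric control condition in some time. Above these thresholds, the best constants for a given $T$ converge in probability to those of the whole torus as the first grid is refined. A variant of the construction shows that, on any closed manifold, a smooth weight observing waves can be replaced, with an arbitrarily small change in the constants, by a measure on a set of dimension at most $d-1$.
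\end{abstract}

\section{Introduction}

\subsection*{Motivation}

Let $M$ be a smooth closed Riemannian manifold of dimension $d\ge2$. For a solution of the wave equation $\partial_{tt}y-\Delta y=0$, put $E(y)=\|y(0)\|_{L^2}^2+\|\partial_ty(0)\|_{H^{-1}}^2$. Given $T>0$ and a finite positive measure $\nu$, let $C_T^\pm(\nu)$ be the best constants for which all smooth solutions satisfy
\[
C_T^-(\nu)\,E(y)\le\int_0^T\!\!\int|y|^2\dd\nu\dd t\le C_T^+(\nu)\,E(y).
\]
Define $S_T^\pm(\nu)$ in the same way for the Schr\"odinger equation $i\partial_tu+\Delta u=0$, with $\|u(0)\|_{L^2}^2$ in place of $E(y)$. We identify a function with the measure of which it is the density.

We say that $\nu$ \emph{observes} the equation in time $T$ if the lower constant is positive and the upper one is finite. By duality, the equation is then well posed and exactly controllable with sources $f\nu$, $f\in L^2(\mathrm{d}t\,\mathrm{d}\nu)$. For continuous densities one has the following classical result \cite{RT,BLR}.

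\begin{theorem}\label{thRT}
If $a\ge0$ is continuous and every geodesic of length $T$ meets $\{a>0\}$, then $C_T^-(a)>0$.
\end{theorem}

On tori, the Schr\"odinger equation is observed by every nonempty open set \cite{Jaf,Kom}. We ask how much smaller the set of sensors can be, and in particular what dimension a random set must have.

For singular measures neither inequality is automatic. Traces of waves on a hypersurface lose regularity at tangent rays, and the observability theorem of Galkowski and L\'eautaud \cite{GL} measures the normal derivative as well as the trace. For eigenfunctions of $\T^2$ and $\T^3$ with large eigenvalue, Bourgain and Rudnick \cite{BR} proved both bounds on curved analytic hypersurfaces. The closest work is that of Burq, Germain, Sorella and Zhu \cite{BGSZ}, who study both inequalities for toral eigenfunctions and general measures. They obtain necessary conditions on the dimension and sufficient conditions on the regularity. Yu and Huang \cite{YH} construct fractal subsets of the circle on which Schr\"odinger observability fails.

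Except in Theorem \ref{thM} and Section \ref{secM}, $M$ is from now on the torus $\T^d=\R^d/\Z^d$. We write $\|\cdot\|$ for the $L^2$ norm and $e_\xi(x)=e^{2\pi i\xi\cdot x}$. The least average time that a geodesic spends in a set has the following analogue for measures:
\[
\ell^T(\nu)=\inf\left\{\frac1T\int_0^T\!\!\int|\phi(x-t\theta)|^2\dd\nu(x)\dd t\ \middle|\ |\theta|=1,\ \phi\in C^\infty(\T^d),\ \|\phi\|=1\right\}.
\]
We call $\ell^T(\nu)>0$ the geometric control condition. For bounded densities it amounts to the condition that Burq and G\'erard \cite{BG} conjecture to be sufficient. Sufficiency is known on $\T^2$ for polygons \cite{BG} and under a Sobolev assumption \cite{JS}; see \cite{Rou} for polyhedra.

\subsection*{Origin of the model}

Let $\cG^n$ be the grid of $\T^d$ with $n^d$ equal cubic cells. Let $\omega_\eps^n$ be the union of the cells retained when each is kept independently with probability $\eps$. Humbert, Privat and Tr\'elat \cite{HPT2} proved for $d=2$, and Gohier \cite{Goh} for every $d$, that $\ell^T(\omega_\eps^n)\to\eps$ in probability as $n\to\infty$. Thus rays hardly distinguish $\eps^{-1}\chi_{\omega_\eps^n}$ from the constant $1$.

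This suggests thinning the sensors again on finer and finer grids, which is Mandelbrot's fractal percolation. Projections and slices of such random measures are studied in \cite{PR,SS}. Those results describe rays. They do not describe waves, which are diffracted by the fine scales of the set at every frequency.

\subsection*{Presentation of the model}

Fix $s\in(0,d)$ and an integer $n\ge2$. Put $\eps=2^{s-d}$ and $n_k=2^{k-1}n$.

\begin{construction}
Let $\omega_0=\T^d$. For $k\ge1$, each closed cell of $\cG^{n_k}$ contained in $\omega_{k-1}$ is declared black with probability $\eps$, independently of all other choices. The union of these black cells of generation $k$ is $\omega_k$. We set
\[
K=\bigcap_k\omega_k,\qquad \mu_k=\eps^{-k}\chi_{\omega_k},\qquad \mu=\lim_{k\to\infty}\mu_k .
\]
\end{construction}

The weak limit exists almost surely by martingale convergence, and it is carried by $K$. It is classical that $\{\mu\ne0\}$ has positive probability and coincides almost surely with $\{K\neq\emptyset\}$, and that $K$ then has Hausdorff dimension $s$.

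\subsection*{Main results}

\begin{theorem}[Schr\"odinger equation]\label{thS}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $s\le d-2$, then almost surely on $\{\mu\neq0\}$ we have $S_T^+(\mu)=\infty$ for every $T$. If $s<d-2$, we also have $S_T^-(\mu)=0$.
\item If $s>d-2$, then almost surely on $\{\mu\ne0\}$ the measure $\mu$ observes the Schr\"odinger equation in every time $T>0$. For each $T$, both $S_T^\pm(\mu)$ converge in probability to $T$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Wave equation]\label{thW}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $s\le d-1$, then almost surely $C_T^-(\nu)=\ell^T(\nu)=0$ for every $T$ and every finite positive measure $\nu$ carried by $K$.
\item Let $s>d-1$. Almost surely, $C_T^+(\mu)<\infty$ for every $T$, and $\mu$ observes the wave equation in some time if and only if $\ell^T(\mu)>0$ for some $T$. For each $T$ and each continuous $a\ge0$,
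\[
C_T^\pm(a\mu)\longrightarrow C_T^\pm(a)\quad\text{and}\quad\ell^T(\mu)\longrightarrow1\qquad\text{in probability as }n\to\infty .
\]
\end{enumerate}
\end{theorem}

So a weight as in Theorem \ref{thRT} can be thinned to any dimension $s>d-1$ without changing the observation time. For $d-2<s\le d-1$ the quantity $\ell^T(\mu)$ vanishes, yet $\int|u|^2\dd\mu\asymp\|u\|^2$ uniformly over all eigenfunctions, almost surely on $\{\mu\ne0\}$. The same exponent appears after a single generation.

\begin{corollary}\label{cor}
Let $0\le\beta<2$, $\eps_n=n^{-\beta}$ and $T>0$. Then $\eps_n^{-1}S_T^\pm(\chi_{\omega^n_{\eps_n}})\to T$ in probability.
\end{corollary}

With smooth cells and rapidly decreasing scales, the construction for waves reaches the critical dimension on any manifold.

\begin{theorem}\label{thM}
Let $M$ be a smooth closed Riemannian manifold of dimension $d\ge2$, let $a\ge0$ be smooth, and let $T,\eta>0$. There is a finite positive measure $\nu$, carried by a compact subset of $\supp a$ of Hausdorff dimension at most $d-1$, such that all smooth solutions of the wave equation satisfy
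\[
\left|\int_0^T\!\!\int|y|^2\dd\nu\dd t-\int_0^T\!\!\int a|y|^2\dd x\dd t\right|\le\eta\,E(y).
\]
\end{theorem}

\begin{remark}
Schur's test and Lemma \ref{arith} give the upper bound for eigenfunctions when $\hat\nu(\xi)=O(|\xi|^{-\alpha})$ with $\alpha>d-2$; compare \cite{BGSZ}. This is effective in the plane, and products of planar examples with Lebesgue measure have dimension close to $d-2$. But a measure on a set of dimension $s<d$ has $\alpha\le s/2$. For $\mu$, this route requires $s>2d-4$ and gives nothing when $d\ge4$.
\end{remark}

\begin{remark}
For fixed $n$ we do not identify the minimal observation time for waves. Theorem \ref{thS} uses the arithmetic of $\Z^d$, and we make no claim about other tori.
\end{remark}

\section{Proof of (i)}

The obstructions are of familiar types; for eigenfunctions they are those of \cite{BGSZ}. We include the short arguments.

\begin{proof}[Proof of Theorem \ref{thW} (i)]
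Let $\phi$ be smooth with $\|\phi\|=1$. Let $\xi\in\Z^d$ tend to infinity with $\xi/|\xi|\to\theta$. By dominated convergence, the solutions $y_\xi=\sum_\zeta\hat\phi(\zeta)e^{-2\pi it|\xi+\zeta|}e_{\xi+\zeta}$ satisfy
\begin{equation}\label{beam}
E(y_\xi)\to2,\qquad |y_\xi(t,x)|\to|\phi(x-t\theta)|\quad\text{uniformly on }[0,T]\times\T^d .
\end{equation}
Hence every finite positive measure satisfies
\begin{equation}\label{nec}
2C_T^-(\nu)\le T\ell^T(\nu).
\end{equation}
Fix $z\in\T^{d-1}$ with irrational coordinates. The black cells meeting the geodesic $\T\times\{z\}$ form a nondegenerate Galton--Watson process of mean $2\eps\le1$, which dies out almost surely. A neighbourhood of this geodesic then misses $K$, so $\ell^T(\nu)=0$.
\end{proof}

Taking for $\phi$ a bump of width $r$ in \eqref{beam} shows that $C_T^+(\nu)<\infty$ implies $\nu(B(x,r))\le Cr^{d-1}$. So on the torus the dimension in Theorem \ref{thM} cannot be lowered.

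Let $Z_k$ be the number of black cells of generation $k$. For such a cell $Q$, let $Y_Q$ be the limit, as $j\to\infty$, of $2^{-js}$ times the number of its black subcells of generation $k+j$. This Galton--Watson martingale is bounded in $L^2$, so $\E Y_Q=1$. Since $Q$ is closed,
\begin{equation}\label{mass}
\mu(Q)\ge\eps^{-k}n_k^{-d}\,Y_Q=(2/n)^{d-s}n_k^{-s}\,Y_Q .
\end{equation}
Call $Q$ \emph{$p$-full} if all its subcells $Q'$ of generation $k+p$ are black and have $Y_{Q'}\ge1$. In that case $Y_Q\ge\eps^{-p}$.

\begin{lemma}\label{full}
Almost surely on $\{\mu\ne0\}$, for every $p$ there are $p$-full cells of arbitrarily large generation.
\end{lemma}

\begin{proof}
The mass of $\mu_k$ is $(2/n)^{d-s}n_k^{-s}Z_k$, so $Z_k\to\infty$ on $\{\mu\ne0\}$. Given $\omega_k$, its cells are $p$-full independently, with a probability $\pi_p>0$ that does not depend on $k$. The probability that $Z_k\ge A$ and that no cell of generation $k$ is $p$-full is at most $(1-\pi_p)^A$. Let $k\to\infty$, then $A\to\infty$.
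\end{proof}

\begin{proof}[Proof of Theorem \ref{thS} (i)]
By the pigeonhole principle, for each $\lambda\ge1$ some sphere $\Lambda=\{\xi\in\Z^d:|\xi|^2=j\}$ with $j\le\lambda^2$ has $\#\Lambda\ge c\lambda^{d-2}$. The eigenfunction $u=\sum_{\xi\in\Lambda}e_\xi(\cdot-x_0)$ has $\|u\|^2=\#\Lambda$, and $|u|\ge\#\Lambda/2$ on $B(x_0,1/(6\lambda))$. Thus $S_T^+(\mu)<\infty$ implies $\mu(B(x_0,r))\le Cr^{d-2}$ for all balls. When $s\le d-2$, this contradicts \eqref{mass} and Lemma \ref{full}.

Suppose now that $s<d-2$. Choose $s'>s$ and $\gamma<1$ with $\gamma(d-2)>s'$. Since $\E Z_k=O(n_k^s)$, almost surely $Z_k\le n_k^{s'}$ for large $k$. Fix an integer $q$ and take $\lambda=n_k^\gamma$. For large $k$, counting dimensions gives a normalized $u$ with spectrum in $\Lambda$ whose derivatives of order less than $q$ vanish at the centres of the $Z_k$ cells. Taylor's formula gives $\sup_K|u|\le C_q\lambda^{d/2}(\lambda/n_k)^q$. This tends to $0$ if $q$ is large enough.
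\end{proof}

\section{Outline of the proof of (ii)}

For a real measure $\sigma$ on $\T^m$ and $\Lambda\subset\Z^m$, let
\[
\|\sigma\|_\Lambda=\sup\left\{\left|\int|u|^2\dd\sigma\right|\ :\ u\text{ a trigonometric polynomial with spectrum in }\Lambda,\ \|u\|\le1\right\}.
\]
This is the operator norm of the Hermitian matrix $M_\Lambda(\sigma)=(\hat\sigma(\xi-\xi'))_{\xi,\xi'\in\Lambda}$, so it also bounds the form $\int u\bar v\dd\sigma$. It is invariant under translations of $\Lambda$ and of $\sigma$. In particular it does not increase when $\sigma$ is convolved with a probability measure. For $\sigma\ge0$ it is subadditive in $\Lambda$.

For a family $\cF$ of sets, put $\|\sigma\|_\cF=\sup_{\Lambda\in\cF}\|\sigma\|_\Lambda$. With $W\ge1$ and $1\le m\le d$, we use three families:
\begin{itemize}
\item $\cS$, the unions of two spheres $\{\xi\in\Z^d:|\xi|^2=j\}$;
\item $\cA_W$, the annuli $\{\xi\in\Z^m:\lambda\le|\xi|\le\lambda+W\}$, $\lambda\ge0$;
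\item $\cB_W$, the unions of two members of $\cA_{3W+d}$.
\end{itemize}
Constants may depend on $d$ and $W$ without mention. The probabilistic core of the article is the following statement.

\begin{proposition}\label{key}
Suppose that $\cF=\cS$ and $s>d-2$, or that $\cF=\cA_W$ and $s>d-1$. Then $\|\mu-\mu_k\|_\cF\to0$ almost surely, and $\E\|\mu-1\|_\cF\le Cn^{-c}$, where $C,c>0$ do not depend on $n$.
\end{proposition}

Our large deviation tool is the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro}.

\begin{proposition}\label{bern}
Let $U_j$ be finitely many independent centred Hermitian matrices of size $D$. If $\|U_j\|\le\rho$ and $\|\sum_j\E U_j^2\|\le v$, then $\E\|\sum_jU_j\|\le\sqrt{2v\log(2D)}+\frac13\rho\log(2D)$.
\end{proposition}

\subsection{Sketch of the proof of (ii)}

The difficulty is that $\|\cdot\|_\cF$ involves infinitely many matrices, of unbounded size. Consider one increment $b=\mu_k-\mu_{k-1}$, and let $N=n_k$.
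\begin{enumerate}
\item We smooth $b$ at scale $N^{-6}$. This amounts to cutting the spectrum into boxes of side $N^6$.
\item The smoothing error is small, except for waves that graze the hyperplanes of the grid. For those we reduce the problem to lower-dimensional slices of $b$.
\item Spheres and annuli leave only polynomially many traces on a box, so Proposition \ref{bern} applies to all of them at once.
\item A cell holds at most a fraction $CN^{-1}$ of a function with spectrum in an annulus, and $N^{-2+o(1)}$ of an eigenfunction. Comparison with the height $N^{d-s}$ of $b$ gives the two thresholds.
\item For fixed $n$, the lower bounds come from deterministic arguments that use the convergence of $\mu_k$ in norm.
\end{enumerate}

\subsection{Comparison with the proof for geodesics}

In \cite{Goh}, geodesics are sorted into polynomially many classes by counting the ways in which a line separates a finite set. Step 3 carries this idea to frequency space, with spheres in place of lines. Bounding the variance of an increment by the previous generation is the scheme of \cite{PR,SS}, used here for operators. The use of matrix concentration for sampling goes back to Rudelson \cite{Rud}. Mulherkar \cite{Mul} obtains upper bounds for Fourier extension operators with random weights at one frequency scale, with a small power loss. Here one measure must serve all frequencies, from both sides and without loss.

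\section{Preliminaries}

Let $F_L$ be the Fej\'er kernel on $\T^m$, defined by $\hat F_L(\xi)=\prod_i(1-|\xi_i|/L)_+$. A \emph{box} of side $L$ is a translate of $\{0,\dots,L-1\}^m$ in $\Z^m$, and $u_B$ is the part of $u$ with spectrum in $B$. A \emph{step function} on $\cG^N$ is a function that is constant on each half-open cell. Indicators of cells are understood in this way from now on.

\begin{lemma}\label{box}
The average of $\sum_B\int|u_B|^2\dd\sigma$ over the $L^m$ translates of the standard tiling by boxes of side $L$ equals $\int|u|^2\,(\sigma*F_L)$. Consequently $\|\sigma*F_L\|_\Lambda\le\sup_B\|\sigma\|_{\Lambda\cap B}$.
\end{lemma}

\begin{proof}
The proportion of tilings in which $\xi$ and $\xi'$ share a box is $\hat F_L(\xi-\xi')$. The inequality follows from $\sum_B\|u_B\|^2=\|u\|^2$.
\end{proof}

We say that $u$ has \emph{fibres of size $R$} in direction $i$ if each line parallel to the $i$-th axis contains at most $R$ points of its spectrum.

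\begin{lemma}\label{smooth}
Let $b$ be a step function on $\cG^N$, and let $\tilde b$ be its convolution with $F_L$ in the variables $x_i$, $i\in I$. Suppose that for each $i\in I$, one of $u$ and $v$ has fibres of size $R$ in direction $i$. Then
\[
\left|\int(b-\tilde b)\,u\bar v\right|\le C\|b\|_\infty(NR/L)^{1/2}\|u\|\|v\|.
\]
\end{lemma}

\begin{proof}
The one-dimensional kernel has mass at most $1/(Lr)$ outside $[-r,r]$. Convolving in one variable at a time gives
\[
|b-\tilde b|\le2\|b\|_\infty\sum_{i\in I}g(x_i),\qquad g(t)=\min\left(1,\frac1{L\,\mathrm{dist}(t,N^{-1}\Z)}\right),\qquad\int_\T g^2\le\frac{4N}L .
\]
Suppose that $u$ has fibres of size $R$ in direction $i$. By Parseval and Cauchy--Schwarz, the integral of $|u|^2$ in the other variables is at most $R\|u\|^2$ for every $x_i$. Hence $\|g(x_i)u\|^2\le4(NR/L)\|u\|^2$, and Cauchy--Schwarz concludes the proof.
\end{proof}

Members of $\cS$ have fibres of size $4$. Annuli have long fibres in grazing directions, and the next two lemmas deal with these.

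\begin{lemma}\label{oned}
Let $B$ be a step function on the grid $\cG^N$ of $\T$, whose values are operators of norm at most $\beta$ between two Hilbert spaces. Let $f,g$ be vector-valued trigonometric polynomials with spectra in intervals $U,U'$ at distance $\delta>0$. Then
\[
\left|\int\langle Bf,g\rangle\right|\le\frac\beta\delta\sqrt{(N+|U|)(N+|U'|)}\,\|f\|\|g\|.
\]
\end{lemma}

\begin{proof}
Say that $U$ lies to the right of $U'$. Define $f_t$ and $g_t$ by multiplying $\hat f(\xi)$ by $e^{-t(\xi-\inf U)}$ and $\hat g(\xi')$ by $e^{-t(\sup U'-\xi')}$. Let $[B]_a$ be the jump of $B$ at the grid point $a$. Integration by parts and the formula $(\xi-\xi')^{-1}=\int_0^\infty e^{-t(\xi-\xi')}\dd t$ give
\[
\int\langle Bf,g\rangle=-\frac1{2\pi i}\int_0^\infty e^{-t\delta}\sum_a\langle[B]_af_t(a),g_t(a)\rangle\dd t .
\]
Each residue class modulo $N$ has at most $1+|U|/N$ points in $U$. The discrete Parseval identity therefore gives $\sum_a\|f_t(a)\|^2\le(N+|U|)\|f\|^2$, and similarly for $g_t$.
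\end{proof}

For a nonempty set $I$ of coordinates, a \emph{slice} $b_{I,z}$ of $b$ is the function on $\T^I$ obtained by giving the value $z$ to the other coordinates. The function $b$ itself counts as a slice.

\begin{lemma}\label{graze}
Let $b$ be a real step function on the grid $\cG^N$ of $\T^m$, $m\le d$. Put $L=N^6$ and $\beta=\max_{I,z}\|b_{I,z}*F_L\|_{\cB_W}$. For every $\eta>0$,
\[
\|b\|_{\cA_W}\le C_\eta N^\eta\beta+CN^{-2}\|b\|_\infty .
\]
\end{lemma}

\begin{proof}
Consider the annulus $\lambda\le|\xi|\le\lambda+W$. If $\lambda\le WN^2$, its fibres have size $CN$ and Lemma \ref{smooth} suffices. Assume that $\lambda>WN^2$.

Call the coordinate $i$ \emph{grazing} for $\xi$ if $|\xi_i|\le\lambda/(2mN)$. On a line parallel to the $i$-th axis, the annulus confines $\xi_i^2$ to an interval of length $3W\lambda$. So the points for which $i$ is not grazing have fibres of size $CN$ in direction $i$.

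Split a function into at most $2^m$ pieces according to the set of grazing coordinates. It is enough to bound $\int bu\bar v$ for two such pieces. Let $J$ be the set of coordinates that are grazing for both. Its complement $I$ is nonempty because $|\xi|\ge\lambda$. By Lemma \ref{smooth}, we may replace $b$ by its smoothing $\tilde b$ in the variables of $I$, with error $CN^{-2}\|b\|_\infty\|u\|\|v\|$. This finishes the proof if $J$ is empty.

Otherwise, for $\mathbf j=(j_i)_{i\in J}$, let $u_{\mathbf j}$ be the part of $u$ where $j_i\lambda\le\xi_i^2<(j_i+1)\lambda$ for all $i\in J$. Only indices with $0\le j_i\le\lambda/N^2$ occur. On the spectrum of $u_{\mathbf j}$,
\[
\lambda/2\le|\xi_I|\le2\lambda,\qquad -m\lambda\le|\xi_I|^2-\lambda^2+\lambda\sum_{i\in J}j_i\le3W\lambda .
\]
Thus $\xi_I$ lies in an annulus of width $3W+d$. Define $v_{\mathbf j'}$ in the same way. Since $\tilde b$ has degree less than $L$ in the variables of $I$, the integral $\int\tilde b\,u_{\mathbf j}\overline{v_{\mathbf j'}}$ vanishes unless
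\begin{equation}\label{window}
\Big|\sum_{i\in J}(j_i-j_i')\Big|\le CL .
\end{equation}

Integrating first in $x_I$ writes this integral as $\int_{\T^J}\langle B(z)u_{\mathbf j}(z,\cdot),v_{\mathbf j'}(z,\cdot)\rangle\dd z$. Here $B(z)$ is multiplication by $b_{I,z}*F_L$, compressed between the two annuli. It is a step function of $z$, of norm at most $\beta$.

In one variable $z_i$, the frequencies of index $j$ lie in two intervals of length at most $\sqrt{\lambda/(j+1)}$, and $N\le\sqrt{2\lambda/(j+1)}$. If $j\ge j'+2$, these intervals are at distance at least $\sqrt\lambda\,(j-j'-1)/(2\sqrt j)$ from those of index $j'$. By Lemma \ref{oned}, integration in $z_i$ multiplies the bound $\beta$ by at most $Ch(j,j')$, where
\[
h(j,j')=\frac1{1+|j-j'|}\left(\frac{1+\max(j,j')}{1+\min(j,j')}\right)^{1/4}.
\]
For $|j-j'|\le1$ the same bound is trivial. The result is again an operator-valued step function of the remaining variables, so the argument can be repeated:
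\[
\left|\int\tilde b\,u_{\mathbf j}\overline{v_{\mathbf j'}}\right|\le C\beta\prod_{i\in J}h(j_i,j_i')\,\|u_{\mathbf j}\|\|v_{\mathbf j'}\|.
\]

It remains to bound on $\ell^2$ the kernel $\prod_ih(j_i,j_i')$, restricted to \eqref{window}. We have $h(j,j')\le2h_0(j,j')+2h_1(j-j')$, with
\[
h_0(j,j')=(1+\max(j,j'))^{-3/4}(1+\min(j,j'))^{-1/4},\qquad h_1(r)=(1+|r|)^{-1}.
\]
Expand the product, and in each term fix the indices that appear in the factors $h_0$. What remains is a convolution kernel. Its $\ell^1$ norm is the sum of a convolution power of $h_1$ over an interval of length $CL$. By Young's inequality this power belongs to $\ell^q$ for every $q>1$, so the sum is at most $C_\eta N^\eta$. Finally, $h_0$ is bounded on $\ell^2$, by Schur's test with the weight $(1+j)^{-1/2}$. Summing over the fixed indices proves the lemma.
\end{proof}

\section{Proof of (ii)}

\subsection{Number of classes}

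The \emph{classes} of a family $\cF$ at scale $L$ are the sets $(\Lambda-\zeta)\cap\{0,\dots,L-1\}^m$, with $\Lambda\in\cF$ and $\zeta\in\Z^m$. Let $\cP_L(\cF)$ be the set of classes. By Lemma \ref{box},
\begin{equation}\label{classes}
\|\sigma*F_L\|_\cF\le\max_{P\in\cP_L(\cF)}\|M_P(\sigma)\|\le\|\sigma\|_\cF .
\end{equation}

\begin{lemma}\label{count}
The numbers $\#\cP_L(\cS)$ and $\#\cP_L(\cB_W)$ are at most $(L^d+1)^{4(d+2)}$. If $Q$ is a cell of $\cG^N$, then
\[
\|\chi_Q\|_{\cS}\le C_\eta N^{-2+\eta}\quad\text{for all }\eta>0,\qquad\|\chi_Q\|_{\cB_W}\le CN^{-1}.
\]
\end{lemma}

\begin{proof}
Each set in these families is the union of two differences of balls, so the count follows from Lemma \ref{arith} (a). In one variable, $F_N(t)\ge4N/\pi^2$ for $|t|\le1/(2N)$. Hence $\chi_Q\le C\,\chi_Q*F_N$. The matrix $M_P(\chi_Q)$ is positive and has trace $N^{-m}\#P$. We conclude by \eqref{classes} with $L=N$ and Lemma \ref{arith} (b), (c).
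\end{proof}

\subsection{Two consecutive generations}

For step functions on $\T^d$, put
\[
\cN_1(b)=\max_{I,z}\|b_{I,z}\|_{\cA_W},\qquad\cN_2(b)=\|b\|_\cS .
\]

\begin{lemma}\label{step}
Let $\kappa\in\{1,2\}$, $N\ge2$ and $0<H\le N^\kappa$. Let $\omega$ be a union of cells of $\cG^N$, and let $X_Q$ be independent Bernoulli variables with any common parameter $p$. Put $f=pH\chi_\omega$ and $b=H\sum_{Q\subset\omega}(X_Q-p)\chi_Q$. For every $\eta>0$,
\[
\E\,\cN_\kappa(b)\le C_\eta N^\eta(HN^{-\kappa})^{1/2}\,(1+\cN_\kappa(f)).
\]
\end{lemma}

\begin{proof}
Let $L=N^6$. To a step function $g$ on $\cG^N$ we associate a block diagonal matrix $A(g)$, linear in $g$. For $\kappa=2$ its blocks are the $M_P(g)$, $P\in\cP_L(\cS)$. For $\kappa=1$ they are the $M_P(g_{I,z})$, where $I$ is nonempty, $z$ takes one value in each cell, and $P\in\cP_L(\cB_W)$. By Lemma \ref{count}, the size of $A(g)$ is at most $N^C$, and
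\[
0\le A(\chi_Q)\le\vartheta:=C_\eta N^{-\kappa+\eta}.
\]
We also have $\|A(f)\|\le C\cN_\kappa(f)$. For $\kappa=1$ this uses $f\ge0$ and the fact that a member of $\cB_W$ is covered by boundedly many members of $\cA_W$.

The matrix $A(b)$ is the sum of the $U_Q=H(X_Q-p)A(\chi_Q)$. These satisfy $\|U_Q\|\le H\vartheta$ and
\[
\sum_Q\E U_Q^2\le H^2p\,\vartheta\sum_{Q\subset\omega}A(\chi_Q)=H\vartheta A(f).
\]
Proposition \ref{bern} gives
\[
\E\|A(b)\|\le C\big(H\vartheta\,\cN_\kappa(f)\log N\big)^{1/2}+CH\vartheta\log N .
\]
On the other hand, $\cN_\kappa(b)\le C_\eta N^\eta\|A(b)\|+CHN^{-2}$. This follows from \eqref{classes}, together with Lemma \ref{smooth} if $\kappa=2$, and with Lemma \ref{graze} applied to each slice if $\kappa=1$. Since $HN^{-\kappa}\le1$ and $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Take $\kappa=2$ for $\cS$ and $\kappa=1$ for $\cA_W$, so that $d-s<\kappa$. Condition on the first $k-1$ generations, and apply Lemma \ref{step} with $N=n_k$, $p=\eps$ and $H=\eps^{-k}\le n_k^{d-s}$. Put
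\[
R_k=2+\sum_{j=1}^k\cN_\kappa(\mu_j-\mu_{j-1}).
\]
Since $1+\cN_\kappa(\mu_{k-1})\le R_{k-1}$, we get $\E R_k\le(1+Cn_k^{-c})\,\E R_{k-1}$ for some $c>0$. Therefore
\[
\E\sum_{j\ge1}\cN_\kappa(\mu_j-\mu_{j-1})\le Cn^{-c}.
\]
By weak convergence, $\|\mu-\mu_k\|_\cF\le\sum_{j>k}\cN_\kappa(\mu_j-\mu_{j-1})$ for every $k\ge0$. Both assertions follow.
\end{proof}

\subsection{Conclusion for the Schr\"odinger equation}

In the variable $\tau=-2\pi t$, solutions are the functions on $\T^d\times\T$ with spectrum in
\[
\Sigma=\{(\xi,|\xi|^2):\xi\in\Z^d\}.
\]
Write such a function as $\sum_{j\ge0}u_j(x)e_j(\tau)$, where the $u_j$ are eigenfunctions. Since $|\int u_j\overline{u_{j'}}\dd\sigma|\le\|\sigma\|_\cS\|u_j\|\|u_{j'}\|$, every real $\varphi\in C^\infty(\T)$ satisfies
\begin{equation}\label{tensor}
\|\sigma\otimes\varphi\|_\Sigma\le\|\hat\varphi\|_{\ell^1}\|\sigma\|_\cS .
\end{equation}
Enclose $\chi_{[0,T]}$ between two smooth compactly supported functions whose integrals are within $\eta$ of $T$, and periodize them. Then \eqref{tensor} gives, for every finite positive measure $\nu$,
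\[
|S_T^\pm(\nu)-T|\le\eta+C_{T,\eta}\|\nu-1\|_\cS .
\]
With Proposition \ref{key}, this proves the finiteness of $S_T^+(\mu)$ and the convergence in Theorem \ref{thS} (ii). With Lemma \ref{step} for $N=n$, $H=n^\beta$ and $f=1$, it proves Corollary \ref{cor}. The almost sure lower bound for fixed $n$ needs two more steps.

\begin{lemma}\label{unique}
Almost surely on $\{\mu\neq0\}$, no nonzero trigonometric polynomial vanishes on $\supp\mu$.
\end{lemma}

\begin{proof}
We work on the event of Lemma \ref{full}. Let $v\ne0$ be a trigonometric polynomial. By analyticity and compactness, $\sum_{|\alpha|\le q}|\partial^\alpha v|\ge c>0$ everywhere, for some $q$. Rescale a cube $Q$ of small side $r$ to unit size. The Taylor polynomial of $v$ of degree $q$ then has supremum at least $c'r^q$, and the remainder is $O(r^{q+1})$ in $C^1$. By equivalence of norms on polynomials, $r\sup_Q|\nabla v|\le C_v\sup_Q|v|$.

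If $Q$ is $p$-full and $v$ vanishes on $\supp\mu$, then $v$ has a zero in each subcell of side $2^{-p}r$. Hence $\sup_Q|v|\le\sqrt d\,2^{-p}C_v\sup_Q|v|$, which is impossible for large $p$.
\end{proof}

The next proof is a version of the clustering arguments for lattice points found in \cite{Jaf,Jak,BR,BGSZ}, arranged so that it needs no density.

\begin{proposition}\label{lower}
Let $\nu$ be a finite positive measure with $\|\nu-\nu*F_L\|_\cS\to0$ as $L\to\infty$. If no nonzero eigenfunction vanishes on $\supp\nu$, then $S_T^-(\nu)>0$ for every $T>0$.
\end{proposition}

\begin{proof}
The hypothesis implies $\|\nu\|_\cS<\infty$. We may assume $T<1/(2\pi)$. Let $\varphi\ge0$ be smooth, nonzero, and supported in the arc of $\T$ that corresponds to $0<t<T$. Put $\sigma=\nu\otimes\varphi$. By \eqref{tensor}, $\|\sigma-\sigma*F_L\|_\Sigma\to0$, and $\mathfrak q(u)=\int|u|^2\dd\sigma$ extends to a bounded form on the $L^2$ functions with spectrum in $\Sigma$. We must show that $\mathfrak q$ is coercive.

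\emph{Step 1: $\mathfrak q(u)=0$ implies $u=0$.} The series $\sum_{j\ge0}u_je_j(\tau)$ belongs to the Hardy space $H^2(\T;L^2(\nu))$ and vanishes on an arc. It therefore vanishes identically. Each $u_j$ then vanishes on $\supp\nu$, so $u_j=0$.

\emph{Step 2: finitely many models.} For $z\in\Sigma$ and $D\ge1$, put
\[
E_D(z)=(\Sigma-z)\cap[-D,D]^{d+1},\qquad V_D(z)=\mathrm{span}_\R E_D(z),\qquad P_D(z)=(\Sigma-z)\cap V_D(z).
\]
If $z=(\xi,|\xi|^2)$, an integer point $(\zeta,l)$ lies in $\Sigma-z$ exactly when $2\xi\cdot\zeta=l-|\zeta|^2$. So the set $E_D(z)$ determines the linear form $(\zeta,l)\mapsto2\xi\cdot\zeta$ on $V_D(z)$, and hence determines $P_D(z)$. As $z$ varies, $P_D(z)$ thus takes only a finite number $M_D$ of values.

Let $\alpha=1/(2d+4)$. Let $c_D$ be the infimum of $\mathfrak q(e_zv)$ over all $z\in\Sigma$ and all $v$ with spectrum in $P_D(z)$ such that
\[
\|v\|\le1,\qquad|\hat v(0)|^2\ge\alpha/M_D .
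\]
Since $|e_zv|=|v|$, only $M_D$ points $z$ need to be considered. For each of them the constraints define a weakly compact set that does not contain $0$. The form $\mathfrak q$ is weakly lower semicontinuous, so $c_D>0$ by Step 1.

\emph{Step 3: choice of a scale.} Let $D_0=1$. Given $D_i$, choose $L_i$ with $\|\sigma-\sigma*F_{L_i}\|_\Sigma\le\alpha c_{D_i}/2$, and put $D_{i+1}=D_i+L_i$. Call $z$ \emph{$i$-stable} if $V_{D_i}(z)=V_{D_{i+1}}(z)$. These spaces increase with $i$, so every $z$ is $i$-stable for some $i\le d+1$.

Let $u$ be a normalized trigonometric polynomial with spectrum in $\Sigma$. Choose $i\le d+1$ such that $\sum_{z\ i\text{-stable}}|\hat u(z)|^2\ge2\alpha$, and write $D=D_i$. Consider a tiling by boxes $B$ of side $L_i$.

If $B$ contains an $i$-stable point $z$, then $\Sigma\cap B\subset z+P_D(z)$. If $z'\in B$ is also $i$-stable, then
\[
z'+E_D(z')\subset z+E_{D_{i+1}}(z)\subset z+V_D(z).
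\]
By symmetry $z+V_D(z)=z'+V_D(z')$, and so $z+P_D(z)=z'+P_D(z')$. A line meets $\Sigma$ at most twice, so no nonempty subset of $\Sigma$ is invariant under a nonzero translation. Thus $P_D(z)=P_D(z')$ forces $z=z'$, and $B$ contains at most $M_D$ stable points.

The boxes in which the stable points carry at least a fraction $\alpha$ of $\|u_B\|^2$ have $\sum\|u_B\|^2\ge\alpha$. In each of them some stable point carries a fraction at least $\alpha/M_D$, so $\mathfrak q(u_B)\ge c_D\|u_B\|^2$. Hence $\sum_B\mathfrak q(u_B)\ge\alpha c_D$ for every tiling. Lemma \ref{box} and the choice of $L_i$ give $\mathfrak q(u)\ge\frac\alpha2\min_{i\le d+1}c_{D_i}$.
\end{proof}

By Lemma \ref{smooth},
\[
\|\mu-\mu*F_L\|_\cS\le2\|\mu-\mu_k\|_\cS+C\eps^{-k}(n_k/L)^{1/2}.
\]
Proposition \ref{key} and Lemma \ref{unique} now show that $\mu$ satisfies the hypotheses of Proposition \ref{lower}, almost surely on $\{\mu\ne0\}$. This completes the proof of Theorem \ref{thS}.

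\subsection{Conclusion for the wave equation}

\begin{lemma}\label{transfer}
Let $a\ge0$ be continuous and $T,\eta>0$. There are an integer $W$ and a constant $C$ such that, for every finite positive measure $\nu$ and every smooth solution $y$,
\[
\left|\int_0^T\!\!\int a|y|^2\dd(\nu-1)\dd t\right|\le\big(\eta+C\|\nu-1\|_{\cA_W}\big)E(y).
\]
\end{lemma}

\begin{proof}
We may assume that the data are trigonometric polynomials. Then $y$ is the sum of an affine function $y_0$ of $t$ and of multiples of $e^{\pm2\pi i|\xi|t}e_\xi$, $\xi\ne0$. For $j\ne0$, let $y_j$ collect the terms with $\pm|\xi|\in[j,j+1)$. We have $\|y_j(t)\|\le(1+|t|)\gamma_j$ with $\sum\gamma_j^2\le CE(y)$.

Let $\psi$ have compactly supported Fourier transform and satisfy $\int(1+|t|)^2|\psi|<\infty$. Then $\int\psi\,y_j\overline{y_{j'}}\dd t=0$ unless $|j-j'|\le C_\psi$. For such indices and a fixed trigonometric polynomial $p$, the functions $py_j(t)$ and $py_{j'}(t)$ have spectra in a common annulus of some fixed width $W$. Thus
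\[
\left|\int\psi(t)\int|py|^2\dd(\nu-1)\dd t\right|\le C_{\psi,p}\|\nu-1\|_{\cA_W}E(y).
\]

There are such functions $\psi_-\le\chi_{[0,T]}\le\psi_+$ with $\int(1+|t|)^2(\psi_+-\psi_-)$ arbitrarily small. To build them, start from smooth compactly supported lower and upper bounds. Approximate these in the Schwartz topology by band-limited functions. Then subtract or add a small multiple of $(\frac{\sin\pi t}{\pi t})^4*\chi_{[0,1]}$, which is comparable to $(1+|t|)^{-4}$.

Since $\nu\ge0$, this proves the lemma for $a=|p|^2$. For general $a$, approximate $a$ uniformly by some $|p|^2$ and control the error by the case $a=1$.
\end{proof}

Lemma \ref{transfer} and Proposition \ref{key} give the finiteness of $C_T^+(\mu)$ and the convergence of $C_T^\pm(a\mu)$. Applied to the solutions \eqref{beam}, they give $\ell^T(\mu)\to1$. The necessity of geometric control is \eqref{nec}.

It remains to prove its sufficiency. As in \cite{BG}, we use that good quasimodes cannot concentrate on the walls of the cells. As in \cite{GJM}, we use that small pieces of a large annulus are nearly flat.

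\begin{proof}[End of the proof of Theorem \ref{thW}]
We work on the almost sure events of Proposition \ref{key} and Lemma \ref{unique}, and suppose that $\ell=\ell^T(\mu)>0$. Let $0<w\le\rho^2\le1$ and $\lambda\ge1/w$. Put
\[
\Lambda=\{\lambda\le|\xi|\le\lambda+w\},\qquad L=\lceil\rho\sqrt\lambda\rceil .
\]
Let $u$ have spectrum in $\Lambda$, and let $B$ be a box of side $L$ containing a point $\zeta\in\Lambda$. With $\theta=\zeta/|\zeta|$, every $\xi\in\Lambda\cap B$ satisfies
\[
|\theta\cdot(\xi-\zeta)|\le\frac{3\lambda w+dL^2}{2\lambda}\le C\rho^2 .
\]
For $0\le t\le T$, the function $e^{2\pi it|\zeta|}u_B(\cdot-t\theta)-u_B$ therefore has norm at most $CT\rho^2\|u_B\|$, and its spectrum is in $\Lambda$. Taking $\phi=u_B/\|u_B\|$ in the definition of $\ell^T$ gives
\[
\sqrt\ell\,\|u_B\|\le\|u_B\|_{L^2(\mu)}+CT\rho^2\|\mu\|_{\cA_1}^{1/2}\|u_B\|.
\]
Fix $\rho$ so small that $\int|u_B|^2\dd\mu\ge\frac\ell2\|u_B\|^2$. By Lemma \ref{box}, $\int|u|^2(\mu*F_L)\ge\frac\ell2\|u\|^2$.

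The fibres of $\Lambda$ have size $C\sqrt{\lambda w}$. Lemma \ref{smooth} gives
\[
\|\mu-\mu*F_L\|_\Lambda\le2\|\mu-\mu_k\|_{\cA_1}+C\eps^{-k}\big(n_k\sqrt w/\rho\big)^{1/2}.
\]
This is at most $\ell/4$ if we fix $k$ large and then $w$ small. So $\int|u|^2\dd\mu\ge\frac\ell4\|u\|^2$ whenever $\lambda\ge1/w$.

Choose $w'\le w$ so small that an annulus of width $w'$ and inner radius below $1/w$ contains only one value of $|\xi|$. Lemma \ref{unique} applies to the finitely many eigenspaces concerned. Hence there is $c>0$ such that $\int|u|^2\dd\mu\ge c\|u\|^2$ for every $u$ with spectrum in any annulus of width $w'$.

Let $\psi$ be a Schwartz function with $\psi(0)\ne0$ and $\supp\hat\psi\subset[-w'/2,w'/2]$. At each time frequency, the Fourier transform of $\psi(t)y(t)$ has spectrum in such an annulus. By Plancherel's theorem, and Theorem \ref{thRT} with $a=1$,
\[
\int|\psi|^2\int|y|^2\dd\mu\dd t\ge c\int|\psi|^2\|y(t)\|^2\dd t\ge c'E(y).
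\]
On the other hand, $\int_j^{j+1}\int|y|^2\dd\mu\dd t\le C\,C_1^+(\mu)(1+|j|)^2E(y)$. For $T'$ large, the times $|t|>T'$ thus contribute at most $c'E(y)/2$. A translation in time gives $C^-_{2T'}(\mu)>0$.
\end{proof}

\section{Proof of Theorem \ref{thM}}\label{secM}

Let $G(b)$ be the self-adjoint operator on $L^2\times H^{-1}$ whose quadratic form is $\int_0^T\int b|y|^2$. Let $\Pi_R$ be the projector on frequencies at most $R$; its rank is $O(R^d)$. We use two standard facts, with constants depending only on $M$ and $T$.

First, if $u$ has spectrum in $[\lambda,\lambda+1]$ for $\sqrt{-\Delta}$, then $\int_{B(x,r)}|u|^2\le Cr\|u\|^2$. See \cite{Sog} for $r\ge1/\lambda$; for smaller $r$ it follows from $\|u\|_\infty^2\le C(1+\lambda)^{d-1}\|u\|^2$. Decomposing in time frequencies as in Lemma \ref{transfer} gives
\begin{equation}\label{ball}
\|G(\chi_{B(x,r)})\|\le Cr .
\end{equation}

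Second, after splitting into half-waves, $G(b)$ is diagonal up to an operator that gains one derivative. By Egorov's theorem, its diagonal entries are pseudodifferential operators of order $0$, whose principal symbols are a fixed multiple of $\int_0^Tb\circ\gamma$, where $\gamma$ is a unit speed geodesic; see \cite[Section 3.4]{HPT1}. The remainders in Egorov's theorem and in the sharp G{\aa}rding inequality involve finitely many derivatives of $b$. So there is an integer $q$ such that, for all smooth real $b$ and all $R\ge1$,
\begin{equation}\label{egorov}
\|G(b)(1-\Pi_R)\|\le C\sup_\gamma\Big|\int_0^Tb\circ\gamma\Big|+C\|b\|_{C^q}R^{-1/2}.
\end{equation}

For large $N$, take a smooth partition of unity $(\phi_j)$ subordinate to $O(N^d)$ balls of radius $1/N$, with bounded overlap and $\|\phi_j\|_{C^l}\le C_lN^l$. Let $X_j$ be independent Bernoulli variables with parameter $p=(\log N)^2/N$, and put
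\[
a'=p^{-1}a\sum_jX_j\phi_j,\qquad b=a'-a .
\]
Then $\|b\|_{C^l}\le C_{a,l}N^{l+1}$. Take $R=N^{2q+4}$ and an $N^{-3}$-net of the unit cotangent bundle, of polynomial cardinality. Let $A_j$ be the direct sum of $\Pi_RG(a\phi_j)\Pi_R$ and of the numbers $\int_0^T(a\phi_j)\circ\gamma$, for $\gamma$ issued from the net. By \eqref{egorov},
\[
\|G(b)\|\le C\Big\|\sum_j(p^{-1}X_j-1)A_j\Big\|+C_a/N .
\]

A geodesic of length $T$ spends time $O(1/N)$ in each ball. With \eqref{ball}, this gives $0\le A_j\le C_a/N$. Moreover $\|\sum_jA_j\|\le C_a$, and the size of $A_j$ is polynomial in $N$. Proposition \ref{bern}, with $\rho,v\le C_a/(pN)$, yields $\E\|G(b)\|\le C_a(\log N)^{-1/2}$. By Markov's inequality, some realization satisfies both
\[
\|G(a'-a)\|\le C_a(\log N)^{-1/2}\qquad\text{and}\qquad\sum_jX_j\le CN^{d-1}(\log N)^2 .
\]

Starting from $a_0=a$, repeat this with $N_k\to\infty$ so fast that $\|G(a_k-a_{k-1})\|\le2^{-k}\eta$. Testing on $y=1$ shows that the masses of the $a_k$ are bounded. Any weak limit $\nu$ satisfies the required inequality. Its support lies in $\supp a$ and is covered, for each $k$, by $CN_k^{d-1}(\log N_k)^2$ balls of radius $1/N_k$. Its dimension is therefore at most $d-1$.\qed

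\appendix

\section{Three counting problems}

\begin{lemma}\label{arith}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Balls leave at most $(A+1)^{m+2}$ different traces on a set of $A$ points of $\R^m$.
\item An annulus $\{\lambda\le|\xi|\le\lambda+W\}$ contains at most $C_{m,W}N^{m-1}$ points of a box of side $N$ in $\Z^m$.
\item A sphere $\{|\xi|^2=j\}$ contains at most $C_\eta N^{d-2+\eta}$ points of a box of side $N$ in $\Z^d$, for every $\eta>0$.
\end{enumerate}
The constants do not depend on $\lambda$, $j$ or the box.
\end{lemma}

\begin{proof}
(a) The map $\xi\mapsto(\xi,|\xi|^2)$ turns balls into half-spaces of $\R^{m+1}$. By Radon's theorem, these shatter no set of $m+3$ points. The Sauer--Shelah lemma bounds the number of traces by $\sum_{i\le m+2}\binom Ai$.

(b) Consider the points for which $|\xi_i|$ is the largest coordinate. There, $|\xi|$ increases with $|\xi_i|$ at rate at least $m^{-1/2}$. Each of the $N^{m-1}$ lines of the box parallel to the $i$-th axis thus contains at most $2(W\sqrt m+1)$ such points. Sum over $i$.

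(c) Fix $\xi_3,\dots,\xi_d$, in one of $N^{d-2}$ ways. We must count the solutions of $\xi_1^2+\xi_2^2=j'$ in a square of side $N$. If there are at least three, they contain a triangle of area at least $1/2$ with sides at most $\sqrt2N$. The circumradius is the product of the sides divided by four times the area, so $j'\le2N^6$. The number of representations of $j'$ as a sum of two squares is at most four times its number of divisors, hence at most $C_\eta N^\eta$.
\end{proof}

\end{document}
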